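# The Abundance of Long-Lived Vacua in Gaussian Random Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A landscape can account for the cosmological constant only if some of its vacua are both positive and long-lived. We find the fraction of such vacua, to leading order in the exponent, for an isotropic Gaussian random potential of $N\ge5$ fields. The correlation function is any fixed mixture of Gaussians with widths bounded above and below. Let $B$ be the least flat-space bounce action, in units set by the height and correlation length of the potential. If $b\sqrt N/(\log N)^3\to\infty$, we prove that the fraction of minima with positive energy and $B\ge b$ is
$$\exp\Big[-(1+o(1))\frac{bE^3}{27\pi^2\tau_N^4}\Big],\qquad E^2=\tfrac12(N-4)\log(b\sqrt N),$$
where $\tau_N$ is the maximum of an explicit concave functional. At fixed $b$ the exponent has order $(N\log N)^{3/2}$, with a further factor of $N$ for a Gaussian power spectrum. It is not determined by the parameter $\gamma$ that fixes the distribution of vacuum energies. As $N\to\infty$, the same exponent gives a sharp threshold for the number of vacua that a single realisation needs in order to contain a long-lived positive one. For vacua of zero energy and a large Planck mass we also include gravity, using the tunnelling-potential form of the Coleman–De Luccia action.

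## 1 Introduction

Anthropic explanations of the dark energy rely on a potential with so many minima that some have a tiny positive vacuum energy $\Lambda$ [1]. Gaussian random functions of $N$ fields are the standard test of this idea, and much is known about their extrema [2, 3]. Low, Hotchkiss and Easther [4] evaluated the distribution of $\Lambda$, which depends only on $N$ and a spectral parameter $\gamma$. They found that positive minima can be so rare that a landscape with $10^{500}$ vacua has none.

A positive minimum must also survive. It decays at a rate proportional to $e^{-B}$, where $B$ is the least bounce action [5], and estimates of the distribution of $B$ differ widely between models. Greene et al. [6] extrapolated from random quartic polynomials with $N\le10$ and proposed that the fraction of vacua with $B\ge b$ is about $\exp(-cN^{2.66}b)$. Masoumi and Vilenkin [7] found a slow power law in $b$ for axion potentials, with the stable vacua concentrated at low energy. Dine and Paban [8] and Yamada and Vilenkin [3] estimated typical actions from the softest direction of the Hessian. Blanco-Pillado, Sousa and Urkiola [9] sampled actions numerically in Gaussian potentials. We know of no previous proof of the tail of $B$ in a Gaussian landscape. The difficulty is that $B$ involves every escape route, so no finite set of derivatives at the minimum determines it.

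We determine this tail jointly with the vacuum energy, for the correlation functions (2.1) and for energies above an explicit negative level. The result holds for each fixed $N\ge5$ as $b\to\infty$, for each fixed $b$ as $N\to\infty$, and in joint limits. It extends the obstruction found in [4] to spectra for which positive minima make up a fraction $e^{-O(N)}$ of all minima. At fixed $b$, the long-lived ones are super-exponentially rare even there.

The proof has a deterministic part and a probabilistic part. The first builds on Brown's observation [10] that thin-wall formulae bound the exact action. We need a multi-field lower bound that allows the potential to be unbounded below, and for this we combine his idea with a quartic bound in the spirit of [11]. We also prove a version with gravity. The second part uses Gaussian isoperimetry in one direction. In the other it uses a shift of the field together with a correlation inequality, a device familiar from persistence problems [12].

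Throughout, $\Pr$ and $\mathbb E$ refer to the ensemble, $P$ denotes a fraction of minima, and $\langle\cdot\rangle$ is the average over unit vectors $\omega\in\mathbb R^N$. Positive constants $c,C$ may change from line to line. They may depend on the spectrum and on other parameters that are held fixed.

## 2 Random Potentials and Vacuum Decay in $N$ Dimensions

Let $V$ be a centred Gaussian random function on $\mathbb R^N$ with
$$\mathbb E\,V(x)V(y)=K(x,y)=\xi(|x-y|),\qquad \xi(r)=\int e^{-tr^2/2}\,d\mu(t).\tag{2.1}$$
Here $\mu$ is a fixed probability measure on an interval $[t_-,t_+]\subset(0,\infty)$. Apart from this restriction on the support, (2.1) is the general isotropic correlation function that is valid in every dimension [13]. With $m_j=\int t^jd\mu$, the parameter of [4] is given by
$$\gamma^2=\frac{N}{N+2}\,\frac{m_1^2}{m_2}.$$
If $\mu$ is a point mass, we place it at $t=1$, call the spectrum *Gaussian*, and set $a_N=N^{-1/2}$. Otherwise we call the spectrum *mixed* and set $a_N=1$.

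Let $x_0$ be a critical point and put $W=V-V(x_0)$. For Lipschitz maps $\Phi:\mathbb R^4\to\mathbb R^N$ equal to $x_0$ outside a compact set, write $T=\frac12\int|\nabla\Phi|^2$ and $U=\int W(\Phi)$. The flat-space action is
$$B=\inf_{\Phi:\,U<0}\frac{T^2}{4|U|}.\tag{2.2}$$
The quotient is the largest Euclidean action among the dilations of $\Phi$, and (2.2) is the usual variational form of the least bounce action [14, 15]. If the physical potential is $U_0V(\phi/L)$, the physical action is $(L^4/U_0)B$.

To include gravity [16] when $V(x_0)=0$, let $M$ be the reduced Planck mass in units of $L$, and let $\kappa=M^{-2}$. We use Espinosa's functional [17]:
$$B_\kappa=\inf\int\mathcal L\,ds,\qquad \mathcal L=\frac{6\pi^2}{\kappa^2v^2}\frac{(v'-D)^2}{D},\qquad D^2=v'^2-6\kappa v(W+v).\tag{2.3}$$
The infimum is over unit-speed paths from $x_0$ and Lipschitz functions $v$ of arc length. We require $v(0)=0$, $v'>0$ and $D>0$ almost everywhere, and $W+v\ge0$ with equality at the far end. An empty infimum is infinite, which describes a vacuum stabilised by gravity. On solutions of the bounce equations the integral equals the $O(4)$-symmetric Coleman–De Luccia action [17]. We take (2.3) as the definition of $B_\kappa$.

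Let $G$ be the field conditioned on $V(0)=0$ and $\nabla V(0)=0$. Conditioning on $V(0)=\Lambda$ instead gives
$$V_\Lambda(x)=\Lambda\xi(|x|)+G(x),$$
whose Hessian at the origin is $H_\Lambda=\nabla^2G(0)-m_1\Lambda I$. By the weighted Kac–Rice formula [18], the fraction of minima per unit vacuum energy that have a property $\mathcal E$ is
$$p(\Lambda;\mathcal E)=\frac{e^{-\Lambda^2/2}}{\sqrt{2\pi}\,Z_N}\,\mathbb E\big[\det H_\Lambda\,\mathbf 1\{H_\Lambda\succ0\}\,\mathbf 1_{\mathcal E}(V_\Lambda)\big].\tag{2.4}$$
Here $Z_N=\mathbb E[\det H\,\mathbf 1\{H\succ0\}]$ with $H=\nabla^2V(0)$, and the number density of all minima is $(2\pi m_1)^{-N/2}Z_N$. We write $P(V>\Lambda,\mathcal E)$ for the integral of (2.4) over energies above $\Lambda$. The events we use are measurable after completion, since $B$ is upper semicontinuous in the potential and $\{B_\kappa<b\}$ is the projection of a Borel set.

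Let $\mathcal H$ be the Hilbert space with reproducing kernel $K$, and denote its norm by $\|\cdot\|$. Informally, a fluctuation of shape $h$ has probability $e^{-\|h\|^2/2}$. The corresponding space for $G$ is
$$\mathcal H_0=\{h\in\mathcal H:\ h(0)=0,\ \nabla h(0)=0\}.$$
Spherical averaging is the orthogonal projection onto the radial functions in $\mathcal H$, whose kernel is
$$\bar K_N(r,s)=\int e^{-t(r^2+s^2)/2}\sum_{j\ge0}\nu_j^2(trs)^{2j}d\mu,\qquad \nu_j^{-2}=2^jj!\prod_{i=0}^{j-1}(N+2i).\tag{2.5}$$
These functions are therefore
$$f(r)=\sum_{j\ge0}\nu_j\int g_j(t)(tr^2)^je^{-tr^2/2}d\mu,\qquad \|f\|^2=\min\sum_j\int g_j^2\,d\mu,\tag{2.6}$$
where the minimum is over representations of $f$. The spectrum enters our results through the largest tension of a spherical barrier of unit norm:
$$\tau_N=\sup\Big\{\int_0^\infty\sqrt{2f(r)}\,dr:\ f\text{ radial},\ f\ge0,\ f(0)=0,\ \|f\|\le1\Big\}.\tag{2.7}$$

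## 3 Landscape Heuristics and Main Results

A thin wall of tension $\sigma$ around a region whose energy is lower by $\epsilon$ has action
$$B_{\rm tw}(\sigma,\epsilon)=\frac{27\pi^2}{2}\,\frac{\sigma^4}{\epsilon^3}\Big(1-\frac{3\kappa}{4}\frac{\sigma^2}{\epsilon}\Big)^{-2}.\tag{3.1}$$
In flat space $\kappa=0$. We set $B_{\rm tw}=\infty$ when the bracket is not positive. Note that $B_{\rm tw}$ increases with each of the ratios $\sigma^4/\epsilon^3$ and $\sigma^2/\epsilon$.

The following picture motivates the theorems. A long-lived positive vacuum sits in a crater with an unusually high rim. By (2.7), a rim of tension $\sigma$ has probability about $e^{-S}$, where $S=\sigma^4/2\tau_N^4$. Having crossed the rim, the field can travel a further distance of almost $R=\sigma/\sqrt\epsilon$ with little extra tension. It can thus choose among about $R^N$ independent destinations. Lifting about $R^4$ of the deepest ones costs less than the rim did, so the available depth $E$ obeys $R^Ne^{-E^2/2}\approx R^4$. Then $\epsilon=\Lambda+E$, and the condition $B_{\rm tw}=b$ fixes $S$.

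All limits below are taken along sequences of parameters for which
$$N\ge5,\qquad \frac{\beta}{(\log N)^3}\to\infty,\qquad\text{and we set}\quad E=\sqrt{\tfrac12(N-4)\log\beta}.\tag{3.2}$$
Each theorem specifies $\beta$.

**Theorem 1.** *Assume (2.1) and (3.2) with $\beta=b\sqrt N$. Fix $\lambda>-1$ and let $\Lambda=\lambda E$. Then both $-\log p(\Lambda;B\ge b)$ and $-\log P(V>\Lambda,\,B\ge b)$ equal*
$$(1+o(1))\,\frac{b\,(\Lambda+E)^3}{27\pi^2\tau_N^4}.$$

**Theorem 2.** *Let $0<b\le\infty$ and $M<\infty$. Assume (2.1) and (3.2) with $\beta=\min(b\sqrt N,M^4)$. Then, for the action (2.3),*
$$-\log p(0;B_\kappa\ge b)=\frac{1+o(1)}{2\tau_N^4}\left[\Big(\frac{27\pi^2}{2bE^3}\Big)^{1/2}+\frac{3}{4M^2E}\right]^{-2}.$$

**Theorem 3.** *Assume (2.1) and (3.2) with $\beta=b\sqrt N$, and let $N\to\infty$. Put $S=bE^3/(27\pi^2\tau_N^4)$ and fix $\delta_0>0$. Consider a ball in field space whose expected number of minima is $\mathcal N$. The probability that it contains a minimum with $V>0$ and $B\ge b$ tends to $0$ if $\log\mathcal N\le(1-\delta_0)S$, and to $1$ if $\log\mathcal N\ge(1+\delta_0)S$. Actions are computed in the potential on all of $\mathbb R^N$.*

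Lemma 6 shows that $0<\tau_N<\infty$ and gives its behaviour at large $N$. For the Gaussian spectrum, $N\tau_N^4\to32$. For a mixed spectrum, $\tau_N\to\tau_\infty\in(0,\infty)$, where $\tau_\infty$ is obtained by keeping only the term $j=0$ in (2.6). Hence, at fixed $b$ and as $N\to\infty$,
$$-\log P(V>0,\,B\ge b)\sim\begin{cases}\dfrac{b\,(N\log N)^{3/2}}{216\pi^2\tau_\infty^4}&\text{for a mixed spectrum},\\[3mm] \dfrac{b\,N^{5/2}(\log N)^{3/2}}{6912\pi^2}&\text{for the Gaussian spectrum}.\end{cases}\tag{3.3}$$

## 4 Thin Walls as Exact Bounds

In this section the potential is any smooth function, $x_0$ is a critical point, and $r=|x-x_0|$. The letter $B$ stands for either action, with the matching value of $\kappa$ in (3.1).

**Lemma 4.** *(a) Suppose a polygonal path from $x_0$ ends where $W=-\epsilon<0$. Define its tension by $\sigma=\int\sqrt{2(W_++\epsilon)}\,ds$. Then $B\le B_{\rm tw}(\sigma,\epsilon)$.*

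*(b) For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Suppose $W\ge w(r)\ge0$ for $r\le r_1$, and $W\ge-\epsilon-\theta r^4$ everywhere. Let $\sigma=\int_0^{r_1}\sqrt{2w}\,dr>0$, and suppose*
$$0\le\theta\le c_\eta\,\epsilon\,\min(\epsilon^2/\sigma^4,\ r_1^{-4}).$$
*Then $B\ge B_{\rm tw}(\sigma,(1+\eta)\epsilon)$.*

Part (a) is essentially due to Brown [10], as is (b) for one field with $\theta=\kappa=0$. That paper also reports, citing a numerical study, that the lower bound can fail with gravity for a Minkowski false vacuum. We have not traced the source of this discrepancy. For the functional (2.3), the bound follows from the pointwise inequality (4.2) below.

*Proof in flat space.* (a) Put $\varrho=3\sigma/\epsilon$. Let $\Phi=x_0$ outside the sphere of radius $\varrho$ in $\mathbb R^4$. Moving inwards, let $\Phi$ traverse the path at speed $\sqrt{2(W_++\epsilon)}$ and then remain at its end. The traversal takes a radial distance of at most $\sigma/2\epsilon<\varrho$. We obtain
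$$T\le\pi^2\varrho^3\sigma,\qquad U\le\pi^2\varrho^3\sigma-\tfrac12\pi^2\epsilon\varrho^4=-\tfrac12\pi^2\varrho^3\sigma.$$
Hence $B\le\frac12\pi^2\varrho^3\sigma=B_{\rm tw}(\sigma,\epsilon)$.

(b) Given $\Phi$, put $\psi=|\Phi-x_0|$, and write the volume of $\{\psi>r_1\}$ as $\pi^2\varrho^4/2$. Let $U_+=\int_{\psi\le r_1}w(\psi)$. The Cauchy–Schwarz inequality, the coarea formula and the isoperimetric inequality give
$$2\sqrt{TU_+}\ge\int_{\psi\le r_1}|\nabla\psi|\sqrt{2w(\psi)}\ge2\pi^2\varrho^3\sigma.$$
Sobolev's inequality gives $\int\psi^4\le CT^2$. Therefore
$$-U\le\frac{\pi^2\epsilon\varrho^4}2-\frac{\pi^4\sigma^2\varrho^6}{T}+C\theta T^2\le\Big(\frac{\epsilon^3}{54\pi^2\sigma^4}+C\theta\Big)T^2,$$
where the last step maximises over $\varrho$. Thus $1/B\le2\epsilon^3/(27\pi^2\sigma^4)+C\theta$, which proves the claim. ∎

*Proof with gravity.* (a) We may assume $3\kappa\sigma^2<4\epsilon$. Let $\Sigma(s)=\int_0^s\sqrt{2(W_++\epsilon)}$, and set
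$$\varrho=\frac{3\sigma}{\epsilon-3\kappa\sigma^2/4},\qquad v=\frac{3\Sigma}{\varrho}+\frac{3\kappa\Sigma^2}4.$$
Then $W+v>0$ for small $s>0$, and $v=\epsilon$ at the end of the path. Stop at the first positive zero of $W+v$. Up to that point $2(W+v)\le\Sigma'^2$, so
$$D^2\ge v'^2-3\kappa v\Sigma'^2=9\Sigma'^2/\varrho^2.$$
Since $\mathcal L$ decreases with $D$ for $D\le v'$,
$$B\le\int_0^\sigma\frac{\pi^2\varrho^3\,d\Sigma}{2(1+\kappa\varrho\Sigma/4)^2}=B_{\rm tw}(\sigma,\epsilon).\tag{4.1}$$

(b) Take any admissible path and function $v$, and write $v'=D\cosh\alpha$ with $\alpha\ge0$. For every $\chi\ge0$,
$$(\cosh\alpha-1)^2\ge\sinh^3\chi\,\sinh\alpha-(\cosh^3\chi-3\cosh\chi+2)\cosh\alpha.$$
Indeed, equality holds at $\chi=\alpha$, and the derivative of the right side in $\chi$ is $3\sinh^2\chi\,\sinh(\alpha-\chi)$. For a constant $\varrho>0$, choose $\sinh^2\chi=\kappa\varrho^2v/3$. Multiplying by $6\pi^2D/\kappa^2v^2$ gives
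$$\mathcal L\ge2\pi^2\varrho^3\sqrt{2(W+v)}-q_\varrho(v)\,v',\qquad q_\varrho(v)=\frac{6\pi^2(\cosh^3\chi-3\cosh\chi+2)}{\kappa^2v^2}.\tag{4.2}$$

Consider an initial segment of the path on which $\int\sqrt{2(W+v)}\,ds=\sigma_*$ and which ends with $v=v_*$. Since $\mathcal L\ge0$, the whole action is at least $2\pi^2\varrho^3\sigma_*-\int_0^{v_*}q_\varrho$. In the computation (4.1), with $2(W+v)$ replaced by $\Sigma'^2$, we have $\cosh\alpha=1+\kappa\varrho\Sigma/2=\cosh\chi$. So (4.2) is an equality there. Choosing $\varrho$ as in (a) for the pair $(\sigma_*,v_*)$ therefore yields
$$\int\mathcal L\,ds\ge B_{\rm tw}(\sigma_*,v_*).\tag{4.3}$$
If $3\kappa\sigma_*^2\ge4v_*$, the same conclusion follows by replacing $\sigma_*$ with smaller values that approach the critical one.

Define $\eta'$ by $(1+\eta')^2=1+\eta$. The path ends where $W<0$, so it reaches $r=r_1$, first at $s=s_1$, say. Let $s_*$ be the first $s\ge s_1$ at which
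$$v\le(1+\eta')(\epsilon+\theta r^4).$$
Such a point exists because $v=-W$ at the end. Apply (4.3) to $[0,s_*]$, and write $r_*=r(s_*)$. Crossing the barrier ensures $\sigma_*\ge\sigma$. If $\theta r_*^4\le\eta'\epsilon$, then $v_*\le(1+\eta)\epsilon$ and we are done.

Otherwise $r_*\ge2r_1$, provided $c_\eta$ is small. Since $W+v\ge\eta'\theta r^4$ on $[s_1,s_*)$, we have $\sigma_*\ge c\sqrt\theta\,r_*^3$ and $v_*\le C\theta r_*^4$, with constants depending only on $\eta$. For small $c_\eta$ it follows that
$$\frac{\sigma_*^4}{v_*^3}\ge\frac c\theta\ge\frac{\sigma^4}{\epsilon^3},\qquad \frac{\sigma_*^2}{v_*}\ge cr_*^2\ge c\sqrt{\frac\epsilon\theta}\ge\frac{\sigma^2}\epsilon.$$
Monotonicity of (3.1) completes the proof. ∎

## 5 Gaussian Landscapes: Evaluating $p(\Lambda;B\ge b)$

We prove Theorems 1 and 2 together, taking $\lambda=0$ when gravity is present. By passing to subsequences, we may assume that $N$ is either constant or tends to infinity.

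Set $\epsilon=\Lambda+E$, and define $\sigma$, $R$ and $S$ by
$$\frac1{\sigma^2}=\Big(\frac{27\pi^2}{2b\epsilon^3}\Big)^{1/2}+\frac{3\kappa}{4\epsilon},\qquad R=\frac\sigma{\sqrt\epsilon},\qquad S=\frac{\sigma^4}{2\tau_N^4}.$$
Thus $\sigma$ is the least tension with $B_{\rm tw}(\sigma,\epsilon)\ge b$, and both theorems assert that the exponent is $(1+o(1))S$. Since $\epsilon\asymp E\asymp\sqrt{N\log\beta}$, we have $c\beta\le R^4\le C\beta\sqrt{\log\beta}$. Consequently
$$E^2=(2+o(1))(N-4)\log R.\tag{5.1}$$

We use four standard facts about centred Gaussian fields [19, 20, 21].

* *Concentration.* If the pointwise variance is at most one, the supremum of the field, or of its modulus, deviates from its mean by $s$ in a given direction with probability at most $e^{-s^2/2}$.
* *Isoperimetry.* If $\Pr(G\in\mathcal A)\ge\frac12$, then $G\in\mathcal A+\{h\in\mathcal H_0:\|h\|\le s\}$ except with probability at most $e^{-s^2/2}$.
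* *Shifts.* If $\mathcal K=-\mathcal K$ and $h\in\mathcal H_0$, then $\Pr(G\in h+\mathcal K)\ge e^{-\|h\|^2/2}\Pr(G\in\mathcal K)$.
* *Correlation.* The probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.

Call a smooth centred Gaussian field *dominated* if adding an independent centred Gaussian field to it gives the law of $V$. Both $V$ and $G$ are dominated. The next two lemmas are proved in Appendix A.

**Lemma 5.** *A dominated field $G'$ satisfies*
$$\mathbb E\sup_{|x-z|\le r}|G'|\le C\sqrt{N\log(2+r)},\qquad \mathbb E\sup_{|x|\le r}\|\nabla^2G'\|_{\rm op}\le C_r\sqrt N.$$
*Moreover $(c\sqrt N)^N\le Z_N\le(C\sqrt N)^N$. For a mixed spectrum, $P(V>0)\ge e^{-CN}$.*

Define a convex class $\mathcal F$ of radial profiles as follows.

* For constant $N$, it consists of the radial $f\in\mathcal H_0$ with $\|a_Nf\|\le1$.
* For $N\to\infty$ and a mixed spectrum, it consists of the functions $\int g(t)e^{-tr^2/2}d\mu$ with $\int g\,d\mu=0$ and $\int g^2d\mu\le1$.
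* For $N\to\infty$ and the Gaussian spectrum, it consists of the functions $g\,r^2e^{-r^2/2}/\sqrt2$ with $|g|\le1$.

By (2.6), $a_N\mathcal F$ always lies in the unit ball of $\mathcal H_0$. Let $\tau_*$ be the supremum of $\int_0^\infty\sqrt{2f}\,dr$ over non-negative $f\in\mathcal F$.

**Lemma 6.** *(a) For $h\in\mathcal H_0$ and $r\ge0$,*
$$\langle h(r\omega)^2\rangle\le Ca_N^2\|h\|^2,\qquad \Big\langle\int_r^\infty|h(s\omega)|^{1/2}ds\Big\rangle\le\frac{C(a_N\|h\|)^{1/2}}{(1+r)^{1/4}}.$$
*(b) If $f_n$ are radial elements of the unit ball of $\mathcal H_0$, one for each term of the parameter sequence, then a subsequence of $f_n/a_N$ converges locally uniformly to an element of $\mathcal F$.*

*(c) The class $\mathcal F$ contains a function $f_0$ with $f_0''(0)>0$ and $f_0(r)>0$ for all $r>0$. Furthermore, $\tau_N/\sqrt{a_N}\to\tau_*\in(0,\infty)$.*

The height and the norm of the required rim are
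$$A=\frac{\sigma^2}{\tau_*^2}\asymp R^2E,\qquad u=\frac A{a_N},\qquad\text{so that}\quad S=(1+o(1))\frac{u^2}2\asymp\frac{R^4E^2}{a_N^2}.\tag{5.2}$$
In particular $N$, $E^2$ and $R^4$ are all $o(S)$.

### 5.1 A vacuum without a high rim decays

**Proposition 7.** *Fix $\delta\in(0,1)$. Eventually along the sequence, the action of $V_\Lambda$ at the origin satisfies*
$$\Pr(B\ge b)\le\exp[-(1-\delta)^4u^2/2].$$

*Proof.* Put
$$R_1=\frac R{\log\beta},\qquad \rho=\frac{R_1}6\,(R^4\log\beta)^{-1/N}.$$
By (5.1), $\rho\to\infty$ and $2N\log\rho=(1+o(1))E^2$. We also have
$$NR^4\Big[(3\rho/R_1)^N+e^{-t_-\rho^2/2}\Big]\to0.\tag{5.3}$$
The first term equals $N2^{-N}/\log\beta$. For the second, if $N$ is constant then $\rho$ exceeds a positive power of $R$. If $N\to\infty$ then $\rho^2=\beta^{1/2-o(1)}$, which dominates $\log(NR^4)$ by (3.2).

*Step 1: a typical field has many deep points.* A ball of radius $\rho$ contains at least $(\rho/\log\rho)^N$ points separated by $\log\rho$. The correlations between these points tend to zero uniformly. The Sudakov–Fernique comparison with independent variables [19] shows that the minimum of $V$ on the ball has mean at most $-(1-o(1))E$. Concentration gives the same bound with probability tending to one.

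This also holds for $G$, uniformly in the position of the ball. Indeed, we can realise
$$G(x)=V(x)-V(0)\xi(|x|)-\frac{x\cdot\nabla V(0)}{m_1}\int te^{-t|x|^2/2}d\mu,$$
so that $\mathbb E\sup|G-V|\le C\sqrt N=o(E)$.

By Fubini's theorem, Markov's inequality and Lemma 5, there is therefore a set $\mathcal A$ with $\Pr(G\in\mathcal A)\ge\frac12$ whose members $G_0$ have two properties, with uniform error terms:

1. $|G_0|\le CE$ on the ball $|x|\le2R_1$.
2. For a proportion $1-o(1)$ of the points $x$ with $|x|\le R_1$, the minimum of $G_0(y)$ over $|y-x|\le\rho$ is at most $-(1-o(1))E$.

By isoperimetry, it suffices to show that eventually $B<b$ for every potential $\Lambda\xi+G_0+h$ with $G_0\in\mathcal A$ and $\|h\|\le(1-\delta)^2u$. Suppose instead that there are such potentials with $B\ge b$ along a subsequence. For these potentials,
$$|W-h|\le CE\quad\text{on }|x|\le2R_1.\tag{5.4}$$

*Step 2: the negative part of $h$ is negligible.* We claim that $\langle h_-(r\omega)\rangle=o(A)$ for each fixed $r$. Suppose this average is at least $cA$ along a subsequence. Lemma 6(a) gives $\langle h(r\omega)^2\rangle\le CA^2$, so the directions with $h(r\omega)\le-cA/2$ have measure bounded below. By the same lemma and Markov's inequality, one of them has $\int_0^\infty|h(s\omega)|^{1/2}ds\le C\sqrt A$.

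Since $A/E\to\infty$, (5.4) shows that the ray to $r\omega$ ends at depth $\epsilon'\ge cA/4$ and has tension $\sigma'\le C\sqrt{\epsilon'}$. Thus
$$\sigma'^2/\epsilon'=o(\sigma^2/\epsilon),\qquad \sigma'^4/\epsilon'^3=o(\sigma^4/\epsilon^3).$$
Lemma 4(a) then gives $B<b$. This contradiction proves the claim.

*Step 3: many rays have low tension.* By Lemma 6(b), we may assume that $\langle h(r\omega)\rangle/A\to(1-\delta)^2f(r)$ with $f\in\mathcal F$. Step 2 shows that $f\ge0$ and that $\langle h_+(r\omega)\rangle/A$ has the same limit. Use Jensen's inequality and bounded convergence on bounded intervals, and Lemma 6(a) for the tail. The result is
$$\Big\langle\int_0^\infty\sqrt{2h_+(r\omega)}\,dr\Big\rangle\le(1-\delta+o(1))\,\tau_*\sqrt A=(1-\delta+o(1))\,\sigma.$$
By Markov's inequality, a proportion at least $\delta/4$ of directions satisfy
$$\int_0^\infty\sqrt{2h_+(r\omega)}\,dr\le(1-\delta/2)\sigma.\tag{5.5}$$

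*Step 4: $h$ cannot lift all the deep points.* Let $x,x'$ be independent and uniform in the ball of radius $R_1$. Choose measurably a point $y(x)$ that maximises $|h|$ within distance $\rho$ of $x$. The reproducing property and $K\ge0$ give
$$\big(\mathbb E_x|h(y(x))|\big)^2\le\|h\|^2\,\mathbb E_{x,x'}K(y(x),y(x'))\le u^2\Big[(3\rho/R_1)^N+e^{-t_-\rho^2/2}\Big].$$
The two terms correspond to $|x-x'|\le3\rho$ and $|x-x'|>3\rho$. By (5.2) and (5.3), the right side is $o(E^2)$. Hence, for a proportion $1-o(1)$ of points $x$, we have $|h|=o(E)$ throughout the ball of radius $\rho$ about $x$.

Choose such an $x$ that also has $|x|\ge2\rho$, satisfies property 2, and lies in a direction satisfying (5.5). Follow the ray from $0$ to $x$, and then the segment to the deep point $y$ supplied by property 2. Since $|y|\ge\rho$, we have $\xi(|y|)\to0$, and so
$$(1-o(1))\epsilon\le-W(y)\le CE.$$
By (5.4), the tension of this path is at most
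$$(1-\delta/2)\sigma+CR_1\sqrt E=(1-\delta/2+o(1))\sigma.$$
Lemma 4(a) gives $B<b$, which is the required contradiction. ∎

### 5.2 Building a long-lived vacuum

Set $\theta=\epsilon/(R^4\log\beta)$. We first bound the cost of excluding deep destinations.

**Lemma 8.** *Fix $\eta\in(0,1)$. Uniformly over dominated fields $G'$, the event*
$$|G'(x)|\le(1+\eta)E+\theta|x|^4\quad\text{for all }x\in\mathbb R^N\tag{5.6}$$
*has probability $e^{-o(S)}$. If $N\to\infty$, its probability tends to one.*

*Proof.* Cover $\mathbb R^N$ by unit balls whose centres $z$ form a maximal $1$-separated set. Let $p_z$ be the probability that (5.6) fails on the ball about $z$, and put $R_2=R\log\beta$.

There are at most $(5R_2)^N$ centres with $|z|\le2R_2$. For each of them, Lemma 5 and concentration eventually give $p_z\le e^{-(1+\eta)E^2/2}$, since $E/\sqrt N\to\infty$. By (5.1), these probabilities sum to at most $R^{4-\eta(N-4)/2}$.

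For $j\ge1$, there are at most $(2^{j+3}R_2)^N$ centres with $2^jR_2<|z|\le2^{j+1}R_2$. On their balls $\theta|x|^4\ge16^{j-1}\epsilon\log^3\beta$, so
$$p_z\le\exp\big(-\tfrac12\,256^{j-1}\epsilon^2\log^6\beta\big).$$
Since $\epsilon^2\ge cN\log\beta$, the sum over all these centres tends to zero.

Thus $\sum p_z\le R^4+o(1)=o(S)$, and $\sum p_z\to0$ if $N\to\infty$. Every $p_z$ is eventually below $\frac12$. The correlation inequality bounds the probability of (5.6) below by $\prod(1-p_z)\ge\exp(-2\sum p_z)$. ∎

Fix $\delta\in(0,1)$, and take $\eta$ small in terms of $\delta$ and $\lambda$. Mix a nearly optimal member of $\mathcal F$ with a small amount of $f_0$. This gives a non-negative $f\in\mathcal F$ and radii $0<r_0<r_1-1$ such that
$$\int_{r_0}^{r_1-1}\sqrt{2f}\,dr\ge\frac{\tau_*}{1+\delta},\qquad f(r)\ge cr^2\ \text{ on }[0,r_1],\qquad \xi(r_1)\le\eta.$$
The rim is $F=(1+\delta)^4Af$. It satisfies
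$$\|F\|\le(1+\delta)^4u,\qquad \int_{r_0}^{r_1-1}\sqrt{2F}\,dr\ge(1+\delta)\sigma.\tag{5.7}$$

**Proposition 9.** *With probability at least $\exp[-((1+\delta)^8+o(1))S]$, the potential $V_\Lambda$ has $H_\Lambda\succeq\sqrt N\,I$ and $B\ge b$ at the origin. In flat space this holds simultaneously for all energies in $[\Lambda,\Lambda+1]$.*

*Proof.* Let $\mathcal K$ be the set of fields $G'$ that vanish at the origin together with their gradient, obey (5.6), and have $\|\nabla^2G'\|_{\rm op}\le C\sqrt N$ on $|x|\le r_1$. For large $C$, Lemmas 5 and 8 and the correlation inequality give $\Pr(G\in\mathcal K)=e^{-o(S)}$. By the shift inequality, the event $G\in F+\mathcal K$ has the stated probability.

On this event, with $r=|x|$,
$$W=\Lambda(\xi(r)-1)+F(r)+G'(x),\qquad G'\in\mathcal K.$$
For $r\le r_1$ we obtain $W\ge F-CEr^2\ge(1-o(1))F$, because $F\ge cAr^2$ and $A/E\to\infty$. In particular $H_\Lambda\succeq cAI\succeq\sqrt N\,I$. For $r>r_1$ we have $W\ge-(1+C\eta)\epsilon-\theta r^4$, with $C$ depending only on $\lambda$.

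Our choice of $\theta$ satisfies $\theta=o(\epsilon^3/\sigma^4)$ and $\theta=o(\epsilon)$. Lemma 4(b) and (5.7) therefore give
$$B\ge B_{\rm tw}\big((1+\delta/2)\sigma,\ (1+C\eta)\epsilon\big)\ge b$$
when $\eta$ is small enough. Changing $\Lambda$ by at most one does not affect these estimates. ∎

### 5.3 Counting the vacua

*Proof of Theorems 1 and 2.* Insert Proposition 9 into (2.4), and use $Z_N\le(C\sqrt N)^N$. Since $N$ and $\Lambda^2$ are $o(S)$,
$$p(\Lambda;B\ge b)\ge\exp[-((1+\delta)^8+o(1))S].$$
In flat space, integrating over $[\Lambda,\Lambda+1]$ gives the same lower bound for $P(V>\Lambda,B\ge b)$.

For the upper bound, fix $q>1$. Lemma 5 and concentration give
$$\big(\mathbb E|\det H_{\Lambda'}|^q\big)^{1/q}\le\big[C_q(\sqrt N+|\Lambda'|)\big]^N$$
for every $\Lambda'$. Combine this with Hölder's inequality, the lower bound on $Z_N$, and $(1+|\Lambda'|/\sqrt N)^N\le e^{N+\Lambda'^2/4}$. We find
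$$p(\Lambda';B\ge b)\le C_q^N\,e^{-\Lambda'^2/4}\,\Pr\big(B[V_{\Lambda'}]\ge b\big)^{1-1/q}.$$
At $\Lambda'=\Lambda$, Proposition 7 bounds the right side by $\exp[-((1-1/q)(1-\delta)^4-o(1))S]$.

The function $W=G+\Lambda'(\xi-1)$ decreases pointwise as $\Lambda'$ increases, so the flat-space action cannot increase. The bound can therefore be integrated over $\Lambda'>\Lambda$. Letting $\delta\to0$ and $q\to\infty$ proves both theorems. ∎

## 6 Finite Landscapes

*Proof of Theorem 3.* By Theorem 1, the expected number of qualifying minima in the ball is $\mathcal Ne^{-(1+o(1))S}$. This proves the first assertion.

For the second, suppose $\log\mathcal N\ge(1+\delta_0)S$, and choose $\delta$ with $(1+\delta)^9<1+\delta_0$. Take $\eta$ and $F$ from Section 5.2 with $\lambda=0$, and put $F_1=F+\eta E\xi$. We look for a place where $V$ resembles $F_1$.

There is a stationary field $Y$, jointly Gaussian with $V$, such that
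$$\mathbb E\,Y(z)V(z+x)=F_1(|x|).$$
For a mixed spectrum, write $F_1=\int\tilde g(t)e^{-tr^2/2}d\mu$, where $\tilde g=(1+\delta)^4Ag+\eta E$ and $g$ represents $f$. Give $Y$ the covariance $\int\tilde g^2e^{-tr^2/2}d\mu$. The joint covariance of $(V,Y)$ is then positive semidefinite. For the Gaussian spectrum, $F_1=(\alpha r^2+\eta E)e^{-r^2/2}$ for some $\alpha>0$, and we take $Y=\alpha(\Delta+N)V+\eta EV$, which has variance $2N\alpha^2+\eta^2E^2$.

In both cases the variance $u_1^2$ of $Y$ tends to infinity and satisfies
$$u_1^2\le(1+\delta)^8u^2+\eta^2E^2.$$
The correlation of $Y$ at distance $r$ has modulus at most $C(1+r^4)e^{-t_-r^2/2}$.

Let $Q$ be the radius of the ball. Lemma 5 gives $\mathcal N\le(CQ)^N$. Choose a maximal $(\log S)$-separated set in the concentric ball of radius $Q-1$. It has at least $((Q-1)/\log S)^N\ge\mathcal Ne^{-o(S)}$ points, because $S\ge cN\beta$ and (3.2) imply $N\log\log S=o(S)$.

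Call one of these points $z$ a *candidate* if $u_1\le Y(z)/u_1\le u_1+1$. Each is a candidate with probability at least $e^{-(1+\delta)^9S}$, so the number $J$ of candidates has $\mathbb EJ\to\infty$. The correlation between distinct points is $o(u_1^{-2})$. By the formula for the bivariate normal density, pair probabilities therefore factorise up to a uniform factor $1+o(1)$. Chebyshev's inequality gives $J/\mathbb EJ\to1$ in probability.

Now decompose
$$V(z+x)=\frac{Y(z)}{u_1^2}F_1(|x|)+G_z(x).$$
The field $G_z$ is dominated and independent of $Y(z)$. By Lemmas 5 and 8, with probability $1-o(1)$ it satisfies both (5.6) and
$$\sup_{|x|\le r_1}|G_z|\le(E\sqrt N)^{1/2}=o(E).$$
The expected number of candidates that fail either condition is $o(\mathbb EJ)$. With probability tending to one, some candidate $z$ thus satisfies both.

At this candidate $Y(z)/u_1^2=1+o(1)$. Let $x_0$ minimise $V(z+x)$ over $|x|\le r_1$. Since $F\ge cAr^2$ there and $A/E\to\infty$, we have $x_0\to0$. Hence $z+x_0$ is a local minimum, and its energy is $(\eta+o(1))E>0$.

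Measure $r$ from this minimum. Then $W\ge0$ for $r\le r_1-1$, and $W\ge(1-o(1))F(r)$ for $r_0\le r\le r_1-1$. Everywhere,
$$W\ge-(1+3\eta)E-8\theta r^4.$$
Lemma 4(b) and (5.7) give $B\ge b$, as in Proposition 9. ∎

## 7 Discussion and Implications for Multiverse Cosmology

Requiring a long lifetime changes the count of positive vacua qualitatively. Hold $U_0/L^4$ and the required physical action fixed, so that $b$ is fixed. A region with $e^{O(N)}$ expected vacua then contains no long-lived positive vacuum, with probability tending to one. This holds for every spectrum (2.1). For a mixed spectrum, the same region can have an exponentially large expected number of positive minima.

The exponent is linear in $b$ up to logarithms, as Greene et al. [6] proposed for a different ensemble. The power of $N$ in (3.3) is $3/2$ or $5/2$, according to the spectrum. The extra power for the Gaussian spectrum arises because the term $j=0$ in (2.6) cannot produce a rim when there is only one length scale.

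Longevity also selects negative energies, in line with the numerical findings of [7]. Theorem 1 shows that, for every fixed $\lambda>-1$, only a vanishing proportion of the vacua with $B\ge b$ lie above $\lambda E$. Comparing $\lambda=0$ with $\lambda\downarrow-1$ shows that the fraction of *long-lived* vacua that are positive is itself $e^{-(1+o(1))S}$.

The parameter $\gamma$ is no longer sufficient. Let $\mu$ have weights $p$ and $1-p$ at $t_1<t_2$. The profile
$$f(r)=\sqrt{p(1-p)}\,\big(e^{-t_1r^2/2}-e^{-t_2r^2/2}\big)$$
is admissible in (2.7). We can take $t_1\to0$ while holding $m_1$ and $m_2$ fixed, and then $\int\sqrt{2f}\,dr\to\infty$. So $\tau_N$ is unbounded over a family of landscapes that share the same joint distribution of vacuum energies and Hessians.

Gravity limits how high the rim needs to be. Setting $b=\infty$ in Theorem 2, with $M^4/(\log N)^3\to\infty$, the density of zero-energy vacua whose decay is entirely quenched satisfies
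$$-\log p(0;B_\kappa=\infty)\sim\frac{16\,(N-4)\,M^4\log M}{9\,\tau_N^4}.$$

These results have definite limits. They give the leading term of an exponent, and the error terms in the proofs decay slowly, so we claim no numerical value at $N=100$. They do not cover weak coupling with $b\sqrt N$ bounded, dimensions $N\le4$, or gravitational decay at $\Lambda\neq0$. They concern the semiclassical action, without its prefactor or loop corrections. Finally, they probe extreme tails of an exactly Gaussian ensemble, which a physical landscape need not share.

## Appendix A: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* By Jensen's inequality, it suffices to bound the suprema for $V$. Derivatives of $V$ of order at most three along unit vectors have variances bounded independently of $N$. The canonical metrics of $V(x)$ and of $\omega\cdot\nabla^2V(x)\,\omega$ are therefore bounded, and are Lipschitz in $x$ and $(x,\omega)$ respectively. For $x$ in a ball of radius $r$, the covering numbers at scale $s$ are at most $(1+C(1+r)/s)^{2N}$. Dudley's entropy bound [19] gives both estimates.

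The upper bound on $Z_N$ follows from $|\det H|\le\|H\|_{\rm op}^N$ and concentration. For the lower bound, note that
$$\mathbb E\,H_{ij}H_{kl}=m_2(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
Thus $H$ has the law of $\sqrt{m_2}(X+\zeta I)$, where $X$ is a GOE matrix with unit off-diagonal variance and $\zeta$ is an independent standard normal variable. With probability at least $e^{-C'N}$, we have $\|X\|_{\rm op}\le C\sqrt N$ and $\zeta\ge(C+1)\sqrt N$. On this event $H\succeq c\sqrt N\,I$, so $Z_N\ge(c\sqrt N)^N$.

Similarly, $H_\Lambda$ has the law of
$$\sqrt{m_2}\,X+\Big(\sqrt{m_2-m_1^2}\;\zeta-m_1\Lambda\Big)I.$$
For a mixed spectrum $m_2>m_1^2$. The same argument then applies for $0\le\Lambda\le1$, and (2.4) gives $P(V>0)\ge e^{-CN}$. ∎

*Proof of Lemma 6.* (a) For a mixed spectrum, put $k=K$. For the Gaussian spectrum, let $k$ be the covariance of $G$:
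$$k(x,y)=e^{-(|x|^2+|y|^2)/2}\big(e^{x\cdot y}-1-x\cdot y\big).$$
In either case $k\ge0$ pointwise, and $h$ has norm $\|h\|$ in the space with kernel $k$. For any measure $m$, Schur's test gives
$$\int h^2\,dm\le\|h\|^2\sup_x\int k(x,y)\,dm(y).\tag{A.1}$$

The spherical average $\bar k(r,s)$ is the series (2.5), with the term $j=0$ removed in the Gaussian case. Each $\nu_j^2$ is non-increasing in $N$, and so is $N\nu_j^2$ for $j\ge1$. Hence $\bar k\le5a_N^2\bar K_5$. In five dimensions, $y=1-\omega_1$ has density at most $3y/2$. It follows that
$$\bar k(r,s)\le Ca_N^2\int e^{-t(r-s)^2/2}\int_0^2e^{-trsy}\,y\,dy\,d\mu(t)\le\frac{Ca_N^2\,e^{-t_-(r-s)^2/2}}{(1+rs)^2}.$$

Taking $m$ uniform on a sphere in (A.1) gives the first estimate. The last display also shows that $\int_0^\infty\bar k(r,s)(1+s)^4ds\le Ca_N^2$, uniformly in $r$. Taking $dm=(1+s)^4\,ds\,d\omega$ therefore gives
$$\int_0^\infty(1+s)^4\langle h(s\omega)^2\rangle\,ds\le Ca_N^2\|h\|^2.$$
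The second estimate now follows from Hölder's inequality:
$$\Big\langle\int_r^\infty|h|^{1/2}ds\Big\rangle\le\Big(\int_0^\infty(1+s)^4\langle h^2\rangle\,ds\Big)^{1/4}\Big(\int_r^\infty(1+s)^{-4/3}ds\Big)^{3/4}.$$

(b) Pass to a subsequence along which the coefficients $(g_j)$ in (2.6) converge weakly. For constant $N$, the evaluation vectors depend continuously on $r$, so the functions converge locally uniformly.

If $N\to\infty$, the terms with $j\ge1$ contribute $O(N^{-1/2})$ locally uniformly, and those with $j\ge2$ contribute $O(N^{-1})$. For a mixed spectrum, only the term $j=0$ survives. For the Gaussian spectrum, $f_n(0)=0$ forces $g_0=0$, and only the term $j=1$ survives after division by $a_N$. In each case the limit lies in $\mathcal F$.

(c) For the Gaussian spectrum, take $f_0=r^2e^{-r^2/2}/\sqrt2$. For a mixed spectrum, take a small positive multiple of
$$\int(m_1-t)e^{-tr^2/2}d\mu=\int(m_1-t)\big(e^{-tr^2/2}-e^{-m_1r^2/2}\big)d\mu.$$
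This function is positive for $r>0$, and its second derivative at zero is $m_2-m_1^2>0$. Thus $\tau_*>0$, and (a) gives $\tau_*<\infty$.

The inclusion of $a_N\mathcal F$ in the unit ball gives $\tau_N\ge\sqrt{a_N}\,\tau_*$. Conversely, apply (b) to near-maximisers of (2.7) and control their tails by (a). This gives $\limsup\tau_N/\sqrt{a_N}\le\tau_*$.

Finally, for the Gaussian spectrum with $N\to\infty$,
$$\tau_*=2^{1/4}\int_0^\infty re^{-r^2/4}dr=2^{5/4},$$
so $N\tau_N^4\to32$. ∎
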